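\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\spann}{\mathrm{span}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\hG}{\widehat\Gamma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}

\title{Exact Detection Power and Sample Size\\ in Mixed Effects Envelope Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a longitudinal trial, extra visits cannot average out the subject effects that obscure a treatment contrast. Under the mixed effects envelope model of Shi, Ma and Liu, they can show where to look for it. We determine how many subjects this saves when the number $r$ of responses is large. Suppose that the within-subject variance outside a $u$-dimensional envelope is at least $\kappa$ times that inside it, and let $N$ be the within-subject residual degrees of freedom. The best power that any test can guarantee is governed by $\Delta=r-u-(1-1/\kappa)^2N$. If $\Delta\gg r^{2/3}$, it is asymptotically the power in an unstructured problem with $\Delta$ responses. If $-\Delta\gg r^{2/3}$, it is the power of a $\chi^2_u$ test with an explicit loss of signal. In between, the detectable noncentrality has order $r^{1/3}$. The covariance matrices are unknown and their condition numbers are unrestricted. We deduce the asymptotically exact sample size, which does not depend on the effect size over a polynomially wide range.

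\medskip
\noindent\textbf{Keywords:} Envelope method, longitudinal data, minimax power, phase transition, sample size.
\end{abstract}

\section{Introduction}
\subsection{Literature review}

Envelope methods, introduced by Cook et al.\ (2010), improve multivariate regression by placing the coefficients in a reducing subspace of the error covariance. Variation inside this subspace is called material and variation outside it immaterial. The gain is greatest when the immaterial variation is much the larger.

Shi et al.\ (2021) brought the idea to mixed effects models. Their envelope reduces only the \emph{within-subject} covariance and leaves the random effects unrestricted. They argued that it allows the same effect to be detected with fewer subjects. From standard errors in one analysis of the ACCORD trial, they estimated that 24.6\% of the sample would give the same mean power. Their theory concerns asymptotic variances in fixed dimension, and they left high-dimensional data open. Related work includes envelope estimators and tests for growth curves (Cook et al., 2021), robust Bayesian longitudinal envelopes (Zeng and Mu, 2025), and estimation with many responses (Su et al., 2016; Franks, 2020). These papers do not determine the smallest sample size at which some test succeeds.

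Without an envelope, the optimal detection of a high-dimensional mean is well understood (Bai and Saranadasa, 1996; Ingster and Suslina, 2003; Chen and Qin, 2010). The procedures closest to ours are the ridge versions of Hotelling's test (Chen et al., 2011). Li et al.\ (2020) choose a positive ridge to maximize power, within that family, against random alternatives tied to the covariance. Kotekal and Gao (2021) find minimax rates for sparse signals under random effects, and the preprint arXiv:2612.45183 studies maximin power for a class of covariance-adjusted statistics when covariance spikes are orthogonal to the signal. In our problem one variance component hides the signal while another, observed independently, indicates its direction.

How well that direction can be learned is a random matrix question. A sample eigenvector is correlated with a population spike only above a threshold (Baik et al., 2005; Paul, 2007; Benaych-Georges and Nadakuditi, 2011; Bai and Yao, 2012). Below the threshold, the eigenvalues retain some information on the presence of a spike (Onatski et al., 2013), and the eigenvectors retain a slight bias towards it (Ledoit and P\'ech\'e, 2011; Bloemendal et al., 2016). The threshold, the width of its critical window and the squared cosine $c_\star$ that appear below are known from this literature.

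In this paper we find the minimax power for a treatment effect over all tests. On both sides of the threshold the answer is asymptotically exact, right up to the critical window, and inside the window we find the order of the detection boundary. Below the threshold the envelope cannot be estimated from the residuals, yet each residual degree of freedom removes exactly $(1-1/\kappa)^2$ responses from the testing problem. One test, which requires no knowledge of the scale or shape of the within-subject covariance, guarantees this gain over the whole class.

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the positive semidefinite order. A scalar added to a matrix stands for a multiple of the identity. Let $\Phi$ be the standard normal distribution function. For a fixed level $\alpha\in(0,1/2)$, put $z_\alpha=\Phi^{-1}(1-\alpha)$, and let $\cG_u(x)$ be the power of the level-$\alpha$ $\chi^2_u$ test at noncentrality $x$. Positive constants $c,C$ may change from line to line. We write $x\asymp y$ if $c\le x/y\le C$, and ``whp'' for ``with probability tending to one''.

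\subsection{Organization of the paper}

Section 2 describes the model and two benchmarks. Section 3 gives the tests and the main theorem. Section 4 derives the sample size, and Section 5 discusses the scope of the results. All proofs are in the Supplementary Material.

\section{Preliminary}
\subsection{Mixed effects envelope model}

Consider a trial with $n=2n'$ subjects, where $X_i=1$ for $i\le n'$ and $X_i=0$ otherwise. At visit $j=1,\ldots,J_i$ we observe
\begin{equation}\label{model}
Y_{ij}=\beta_0+\beta X_i+b_iZ_{ij}+\varepsilon_{ij}\in\mathbb R^r .
\end{equation}
The random effects $b_i\in\mathbb R^{r\times q}$ and the errors are all independent, with $\mathrm{vec}(b_i)\sim N(0,\Sigma_b)$ and $\varepsilon_{ij}\sim N(0,\Sigma_\varepsilon)$, where $\Sigma_\varepsilon\succ0$. The matrix $Z_i=(Z_{i1},\ldots,Z_{iJ_i})$ is nonrandom, has rank $q$, and has a first row of ones. The numbers and times of visits may differ between subjects.

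Regress the responses of subject $i$ on $Z_i$, and let $\bar Y_i$ be the fitted intercept. For $q=1$ this is the subject mean. Then $\bar Y_i\sim N(\beta_0+\beta X_i,V_i)$ for some $V_i$. The residuals of these regressions are equivalent to
\[
N=\sum_{i=1}^n(J_i-q)
\]
independent $N(0,\Sigma_\varepsilon)$ vectors, which are independent of all fitted coefficients. Let $W$ be the sum of their outer products.

\begin{condition}
For some orthogonal matrix $(\Gamma,\Gamma_0)$ with $\Gamma\in\mathbb R^{r\times u}$, we have $\beta\in\spann(\Gamma)$ and $\Sigma_\varepsilon=\Gamma\Omega\Gamma^T+\Gamma_0\Omega_0\Gamma_0^T$.
\end{condition}
\begin{condition}
$V_i\preceq\sigma^2I_r$ for all $i$.
\end{condition}

Condition 1 is the model of Shi et al.\ (2021) with envelope dimension at most $u$. Condition 2 fixes the unit of effect size. We test
\[
H_0:\beta=0\qquad\text{against}\qquad H_1:|\beta|\ge\delta\sigma,
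\]
and call $\rho^2=n\delta^2/4$ the noncentrality.

\subsection{Two special cases}

If Condition 1 is dropped, the best guaranteed power as $n,r\to\infty$ is the classical $\Phi(\rho^2/\sqrt{2r}-z_\alpha)+o(1)$. If instead $\Gamma$ is known, it is $\cG_u(\rho^2)+o(1)$. Power $\pi\in(\alpha,1)$ therefore needs, respectively, about
\begin{equation}\label{bench}
n_0=\frac{4\sqrt{2r}\,\{z_\alpha+\Phi^{-1}(\pi)\}}{\delta^2}
\qquad\text{and}\qquad
n_1=\frac{4\,\cG_u^{-1}(\pi)}{\delta^2}
\end{equation}
subjects. These differ by a factor of order $\sqrt r$. The question is how much of this factor the visits can recover.

\section{Detection in the mixed effects envelope model}
\subsection{Conditions}

Conditions 1 and 2 alone guarantee no saving, since every $\beta$ satisfies Condition 1 when $\Sigma_\varepsilon$ is spherical. We consider the situation that motivates the method, in which the immaterial variation dominates.

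\begin{condition}
$\lambda_{\min}(\Omega_0)\ge\kappa\,\lambda_{\max}(\Omega)$, where $\kappa>1$.
\end{condition}

The constants $u,\kappa,\sigma$ define the class, and all other parameters are unknown. The \emph{minimax power} is
\[
\cP=\sup\Big\{\inf_{H_1}\E\varphi:\ \varphi\text{ is a test with }\sup_{H_0}\E\varphi\le\alpha\Big\},
\]
where both hypotheses are subject to Conditions 1--3 and tests may be randomized. Throughout, $u$ and $\kappa$ are fixed and $n,r\to\infty$. Put
\[
m=r-u,\qquad \theta=1-\frac1\kappa,\qquad \Delta=m-\theta^2N,\qquad L=\frac{|\Delta|^3}{r^2},
\]
and, when $\Delta<0$,
\[
c_\star=\frac{\theta^2N-m}{\theta^2N-\theta m}.
\]

\subsection{Two tests}

Suppose that $N\asymp r$ and $L\to\infty$. Let $l_1\le\cdots\le l_r$ be the eigenvalues of $W$, with orthonormal eigenvectors $\hat v_j$, and let $\hG=(\hat v_1,\ldots,\hat v_u)$. For $i\le n'$ put
\[
\xi_i=\frac{\bar Y_i-\bar Y_{i+n'}}{\sqrt2\,\sigma}+\iota e_i,\qquad \iota=\frac1{\log\min(n,L)},
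\]
where the $e_i$ are independent standard normal vectors. This vanishing jitter serves only to exclude degenerate variances.

When $\Delta<0$, we use the \emph{projection test}. It compares Hotelling's statistic for $\hG^T\xi_1,\ldots,\hG^T\xi_{n'}$ with the $\chi^2_u$ critical value.

When $\Delta>0$, let $\hat z<l_{u+1}$ be the unique solution of
\begin{equation}\label{df}
\sum_{j>u}\frac{l_j}{l_j-\hat z}=\theta N .
\end{equation}
Define $F=\sum_jf_j\hat v_j\hat v_j^T$ by
\[
f_j=L^{-1/4}\quad(j\le u),\qquad
f_j=\min\Big\{\frac{t}{l_j-\hat z},\,L^{-1/4}\Big\}\quad(j>u),
\]
where $t>0$ is chosen to make $\sum_{j>u}f_j^2=1$. The \emph{ridge test} is a weighted version of the statistic of Chen and Qin (2010). It rejects if
\[
U=\frac1{n'}\sum_{i\ne j}\xi_i^TF\xi_j>z_\alpha\hat s,
\qquad\text{where }\ \hat s^2=\frac2{n'^2}\sum_{i\ne j}(\xi_i^TF\xi_j)^2 .
\]
Equation \eqref{df} gives the ridge $\theta N$ effective degrees of freedom. The ridge parameter $-\hat z$ is negative when $\theta N>m$. The next result shows how much signal the two tests retain.

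\begin{proposition}\label{signal}
Assume Conditions 1 and 3, $N\asymp r$ and $L\to\infty$. Uniformly over the parameters and over nonrandom unit vectors $\gamma\in\spann(\Gamma)$:
\begin{enumerate}
\item[(a)] if $\Delta<0$, then $|\hG^T\gamma|^2\ge\{1-o_P(1)\}\,c_\star$;
\item[(b)] if $\Delta>0$, then $\gamma^TF\gamma\ge\{1-o_P(1)\}\,\Delta^{-1/2}$.
\end{enumerate}
\end{proposition}

\subsection{Power gain}

Our main result is that no test can guarantee more than these two.

\begin{theorem}\label{main}
Under model \eqref{model} and Conditions 1--3, let $n,r\to\infty$, with the visit designs and $\delta$ varying arbitrarily.
\begin{enumerate}
\item[(i)] If $\Delta/r^{2/3}\to\infty$, then
\[
\cP=\Phi\Big(\frac{\rho^2}{\sqrt{2\Delta}}-z_\alpha\Big)+o(1).
\]
\item[(ii)] If $\Delta/r^{2/3}\to-\infty$, then
\[
\cP=\cG_u(c_\star\rho^2)+o(1).
\]
\item[(iii)] If $\Delta=O(r^{2/3})$, then $\cP\to\alpha$ when $\rho^2/r^{1/3}\to0$, and $\cP\to1$ when $\rho^2/r^{1/3}\to\infty$.
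\end{enumerate}
For $N\asymp r$, the ridge test attains (i) and the projection test attains (ii). Both have asymptotic level $\alpha$ under Condition 2 alone.
\end{theorem}

Part (i) is the unstructured benchmark with $r$ replaced by $\Delta$. As $N$ passes $m/\theta^2$, the detectable noncentrality falls from order $\sqrt r$, through $r^{1/3}$, to order one. The least favorable covariance has $\Omega$ and $\Omega_0$ proportional to the identity, the form used in the simulations of Shi et al.\ (2021).

The gain in part (i) cannot be obtained by estimating the envelope from the residuals and then projecting on it.

\begin{proposition}\label{powerless}
In case (i), suppose that $N\asymp r$ and $\rho^2=O(\sqrt\Delta)$. Let $\widetilde\Gamma\in\mathbb R^{r\times u}$ be any function of the within-subject residuals. Every level-$\alpha$ test that uses only these residuals and $\widetilde\Gamma^T\bar Y_1,\ldots,\widetilde\Gamma^T\bar Y_n$ has minimum power at most $\alpha+o(1)$.
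\end{proposition}

\section{Sample size}

Suppose that all subjects follow one schedule with $\ell=J-q\ge1$, where $\ell$ may depend on $r$. The threshold $\Delta=0$ is then reached at
\[
n_c=\frac{m}{\theta^2\ell}
\]
subjects. Let $n^*$ be the smallest even $n$ for which $\cP\ge\pi$, and recall $n_0,n_1$ from \eqref{bench}.

\begin{corollary}
Let $r\to\infty$ and $\delta\to0$.
\begin{enumerate}
\item[(a)] If $n_c/n_1\to\infty$, then $n^*$ is asymptotic to the positive root of $(n/n_0)^2+n/n_c=1$.
\item[(b)] If $n_c/n_0\to0$, then $n^*$ is asymptotic to the larger root of $n(n-n_c)=n_1(n-\theta n_c)$.
\end{enumerate}
\end{corollary}

Since $n_1/n_0\to0$, the two cases cover every sequence after passing to subsequences. In particular, there are three phases.

\begin{center}
\begin{tabular}{lll}
\hline
Effect size & Sample size & Role of the envelope\\
\hline
$\delta^2\gg \ell/\sqrt r$ & $n^*\sim n_0$ & no first-order saving\\
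$\ell/r\ll\delta^2\ll \ell/\sqrt r$ & $n^*\sim r/(\theta^2\ell)$ & visits replace subjects\\
$\delta^2\ll \ell/r$ & $n^*\sim n_1$ & as good as known\\
\hline
\end{tabular}
\end{center}

In the middle phase, doubling $\ell$ halves the number of subjects, even if the random effects account for nearly all the variance of $\bar Y_i$. The effect size does not enter at first order. A calculation that treats the envelope as known gives $n_1$, which can be too small by a factor of order $\sqrt r$.

\section{Discussion}

We have determined the number of subjects that a mixed effects envelope can be guaranteed to save in a two-arm trial with many responses. The saving begins before the envelope can be estimated, and changes sharply at $N=(r-u)/(1-1/\kappa)^2$.

The results are asymptotic and Gaussian, with $u$ and $\kappa$ fixed. They describe the worst case under Conditions 1--3, so a particular $\Sigma_b$ or $\Omega_0$ may allow more power. The ridge test uses $\kappa$, although a wrong value affects only its power and not its level. The projection statistic does not otherwise depend on $\kappa$ than through the jitter.

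Inside the window $\Delta=O(r^{2/3})$ we have found the order of the detection boundary but not the limiting power. That limit remains open, as do the cases of growing $u$ and of material eigenvalues that lie among the immaterial ones.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. \emph{Statistica Sinica}, 6:311--329.
\item Bai, Z. and Yao, J. (2012). On sample eigenvalues in a generalized spiked population model. \emph{Journal of Multivariate Analysis}, 106:167--177.
\item Baik, J., Ben Arous, G., and P\'ech\'e, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Annals of Probability}, 33:1643--1697.
\item Baik, J., Collins-Woodfin, E., Le Doussal, P., and Wu, H. (2021). Spherical spin glass model with external field. \emph{Journal of Statistical Physics}, 183:31.
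\item Batson, J., Spielman, D., and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. \emph{SIAM Journal on Computing}, 41:1704--1721.
\item Bellec, P. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Annals of Statistics}, 49:1864--1903.
\item Benaych-Georges, F. and Nadakuditi, R. (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. \emph{Advances in Mathematics}, 227:494--521.
\item Bloemendal, A., Knowles, A., Yau, H.-T., and Yin, J. (2016). On the principal components of sample covariance matrices. \emph{Probability Theory and Related Fields}, 164:459--552.
\item Chen, L., Paul, D., Prentice, R., and Wang, P. (2011). A regularized Hotelling's $T^2$ test for pathway analysis in proteomic studies. \emph{Journal of the American Statistical Association}, 106:1345--1360.
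\item Chen, S. and Qin, Y. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. \emph{Annals of Statistics}, 38:808--835.
\item Cook, R., Forzani, L., and Liu, L. (2021). Envelopes for multivariate linear regression with linearly constrained coefficients. arXiv:2101.00514.
\item Cook, R., Li, B., and Chiaromonte, F. (2010). Envelope models for parsimonious and efficient multivariate linear regression. \emph{Statistica Sinica}, 20:927--960.
\item Franks, A. (2020). Reducing subspace models for large-scale covariance regression. arXiv:2010.00503.
\item Ingster, Y. and Suslina, I. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\item Knowles, A. and Yin, J. (2017). Anisotropic local laws for random matrices. \emph{Probability Theory and Related Fields}, 169:257--352.
\item Kotekal, S. and Gao, C. (2021). Minimax rates for sparse signal detection under correlation. arXiv:2110.12966.
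\item Kume, A. and Wood, A. (2005). Saddlepoint approximations for the Bingham and Fisher--Bingham normalising constants. \emph{Biometrika}, 92:465--476.
\item Ledoit, O. and P\'ech\'e, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. \emph{Probability Theory and Related Fields}, 151:233--264.
\item Li, H., Aue, A., Paul, D., Peng, J., and Wang, P. (2020). An adaptable generalization of Hotelling's $T^2$ test in high dimension. \emph{Annals of Statistics}, 48:1815--1847.
\item Onatski, A., Moreira, M., and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. \emph{Annals of Statistics}, 41:1204--1231.
\item Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. \emph{Statistica Sinica}, 17:1617--1642.
\item Shi, Y., Ma, L., and Liu, L. (2021). Mixed effects envelope models. arXiv:2103.13221.
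\item Su, Z., Zhu, G., Chen, X., and Yang, Y. (2016). Sparse envelope model: efficient estimation and response variable selection in multivariate linear regression. \emph{Biometrika}, 103:579--593.
\item When does covariance adjustment cost power in high-dimensional two-sample mean tests? Preprint, arXiv:2612.45183.
\item Zeng, P. and Mu, Y. (2025). A Bayesian approach for robust longitudinal envelope models. arXiv:2512.09553.
\end{list}}

\section*{Supplementary Material}

We first prove four lemmas, and then the results in the order stated. We argue along arbitrary sequences of parameters, which gives uniformity, and pass to subsequences freely. Until the last step of the proof of Theorem \ref{main}, $N\asymp r$ and $L\to\infty$.

The matrices $F$ and $\hG$ do not depend on the scale of $W$. We may therefore assume that
\[
\Omega_0=\mathrm{diag}(\lambda_1,\ldots,\lambda_m)\succeq I,\qquad \Omega\preceq\omega I,\qquad \omega=1/\kappa=1-\theta .
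\]
In the coordinates $(\Gamma,\Gamma_0)$, the residual matrix has blocks $\Omega^{1/2}G_1$ and $\Omega_0^{1/2}G$, where $G_1\in\mathbb R^{u\times N}$ and $G\in\mathbb R^{m\times N}$ are independent and standard normal. Let $\mu_1\le\cdots\le\mu_m$ be the eigenvalues of $W_0=\Omega_0^{1/2}GG^T\Omega_0^{1/2}$. By interlacing, $l_j\le\mu_j\le l_{j+u}$.

For $\zeta<1$ put
\[
s_j(\zeta)=\frac{\lambda_j}{\lambda_j-\zeta},\qquad S(\zeta)=\sum_js_j(\zeta),\qquad a(\zeta)=N-S(\zeta),\qquad \psi(\zeta)=\zeta a(\zeta).
\]
Then $\psi'=a-\zeta S'=N-\sum_js_j^2$. On $\zeta\le1-c$, both $S'$ and $-\psi''$ lie in $[0,CN]$.

Let $\epsilon>0$ be a bounded sequence with $N\epsilon^3\to\infty$. Call a nonrandom sequence $\zeta$ \emph{$\epsilon$-regular} if, for some $c>0$,
\[
\zeta\le1-c,\qquad a(\zeta)\ge cN,\qquad \psi'(\zeta)\ge c\epsilon N .
\]
If $\zeta$ is $\epsilon$-regular, so is every $\zeta'\le\zeta+c_0\epsilon$, for a small enough constant $c_0>0$.

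\section*{The resolvent of the immaterial block}

The limits in the first lemma are the usual Marchenko--Pastur equivalents; compare Knowles and Yin (2017). We need them for unbounded $\Omega_0$ and without losing any power or logarithm of $N$. The proof combines a barrier, in the spirit of Batson et al.\ (2012), with the second-order Stein inequality (see Bellec and Zhang, 2021). The latter states that, for a standard normal vector $G$ and a locally Lipschitz vector field $f$,
\begin{equation}\label{stein}
\E\{\langle G,f(G)\rangle-\mathrm{div}f(G)\}^2\le \E|f(G)|^2+\E\|\nabla f(G)\|_F^2 .
\end{equation}

\begin{lemma}\label{law}
Let $\zeta$ be $\epsilon$-regular and $z=\psi(\zeta)$. Then $\mu_1-z\ge cN\epsilon^2$ whp. Moreover, with $S,S',a,\psi'$ evaluated at $\zeta$,
\begin{align}
\sum_j\frac{\mu_j}{\mu_j-z}&=S+O_P(\epsilon^{-2}),
\qquad \sum_j\frac{\mu_j^2}{(\mu_j-z)^2}=O_P(N/\epsilon),\label{La}\\
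\sum_j\frac{a}{\mu_j-z}&=\sum_j\frac1{\lambda_j-\zeta}+O_P(\epsilon^{-2}),\label{Lb}\\
\sum_j\frac{\mu_j}{(\mu_j-z)^2}&=\frac{S'}{\psi'}+o_P(1/\epsilon),\label{Lc}\\
\sum_j\frac{a^2}{(\mu_j-z)^2}&=\sum_j\frac1{(\lambda_j-\zeta)^2}+\frac{(S')^2}{\psi'}+o_P(N/\epsilon).\label{Ld}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: a shifted resolvent.} Put $D=\Omega_0^{-1}$ and $H=GG^T-zD$, so that $W_0-z=\Omega_0^{1/2}H\Omega_0^{1/2}$. For $b\ge a$ let $B_b=(b-zD)^{-1}$. Regularity gives $0\prec NB_b\preceq C$. For $x>-\lambda_{\min}(H)$ define
\[
R_x=(H+x)^{-1},\qquad a_x=N-\tr(G^TR_xG),\qquad b_x=x+a_x .
\]
As $x$ increases, $\|R_x\|_F$ decreases from $\infty$ to $0$, and $b_x$ increases to $\infty$.

Let $T^2=C_0/(N\epsilon)$ for a large constant $C_0$, so that $NT^2\ge1$ and $NT^3\to0$. Let $\tilde x$ be the smallest $x$ such that $\|R_x\|_F\le T$ and $b_x\ge a$. Write $R,\tilde a,\tilde b$ for the values at $\tilde x$, and $B=B_{\tilde b}$.

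By the implicit function theorem, $\tilde x$ is locally a maximum of at most two smooth functions of $G$. On the branch $\|R\|_F=T$ we have $\tr\{R^3(dH+d\tilde x)\}=0$. On the branch $\tilde b=a$ we have
\[
(1+\|RG\|_F^2)\,d\tilde x=2\,\tr(G^TR\,dG)-\tr(G^TR\,dH\,RG).
\]
With $g=\sqrt N+\|G\|$, it follows that $|\nabla\tilde x|\le Cg$ and $|\nabla\tilde b|\le Cg^3T^2$ almost everywhere. All moments of $g/\sqrt N$ are bounded.

\emph{Step 2: two Stein identities.} Let $Q$ be any fixed product of powers of $D$ and $NB$. It is diagonal and bounded, and $\|\partial Q/\partial\tilde b\|\le C/N$. Apply \eqref{stein} to $f=QRG$, whose differential is
\[
df=QR\,dG\,(I-G^TRG)-QRG\,dG^TRG-QR^2G\,d\tilde x+(\partial Q/\partial\tilde b)RG\,d\tilde b .
\]
As a linear map of $dG$, the first term has trace $\tilde a\,\tr(QR)$ and Frobenius norm at most $CT(\sqrt N+g^2T)$. For the second term, both the trace and the Frobenius norm are bounded by $\|QRG\|_F\|RG\|_F\le Cg^2T^2$. The last two terms have rank one, with norms at most $Cg^2T^2$ and $Cg^4T^3/N$. Also $|f|\le CgT$. Hence
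\begin{equation}\label{E1}
\tr(QRGG^T)=\tilde a\,\tr(QR)+O_P(NT^2).
\end{equation}

Next let $A\in\{I,D\}$, $R_A=RAR$ and $y_A=\tr(G^TR_AG)=O_P(NT^2)$. For $f=QR_AG$, with $\tilde x$ and $\tilde b$ held fixed,
\begin{align*}
df={}&QR_A\,dG\,(I-G^TRG)-QR\,dG\,G^TR_AG\\
&-QRG\,dG^TR_AG-QR_AG\,dG^TRG .
\end{align*}
Since $\|R_A\|_F\le T^2$, each bound above, including those for the two rank-one terms, gains a factor $T$. Hence
\begin{equation}\label{E2}
\tr(QR_AGG^T)=\tilde a\,\tr(QR_A)-y_A\tr(QR)+O_P(NT^3).
\end{equation}

\emph{Step 3: solving the identities.} Substitute $RGG^T=I-R(\tilde x-zD)$ and replace $Q$ by $NQB$. Then \eqref{E1}, and after it \eqref{E2}, give
\begin{align}
\tr(QR)&=\tr(QB)+O_P(T^2),\label{F1}\\
\tr(QR_A)&=\tr(QAB^2)+y_A\tr(QB^2)+O_P(T^3).\label{F2}
\end{align}
Taking $Q=I$ in \eqref{E1} and \eqref{E2}, and using \eqref{F1}, gives
\begin{equation}\label{F3}
\tilde a=\frac{N}{1+\tr B}+O_P(NT^2),\qquad
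y_A=\frac{N\,\tr R_A}{(1+\tr B)^2}+O_P(NT^3).
\end{equation}
Let $e(b)=1-N\tr B_b^2/(1+\tr B_b)^2$. By \eqref{F2} and \eqref{F3},
\begin{equation}\label{F4}
e(\tilde b)\,y_A=\frac{N\,\tr(AB^2)}{(1+\tr B)^2}+o_P(1).
\end{equation}
The function $e$ is nondecreasing, because $(\tr B_b^2)^2\le\tr B_b\,\tr B_b^3$. Also $aB_a=\mathrm{diag}(s_j)$, so $1+\tr B_a=N/a$ and $e(a)=\psi'/N\ge c\epsilon$. Thus \eqref{F4} and \eqref{F2} give $y_I\le C/\epsilon$ and $\|R\|_F^2\le C/(N\epsilon)$ whp, with $C$ independent of $C_0$.

Choose $C_0>C$. Then $\|R\|_F<T$ whp, and the minimality of $\tilde x$ forces $\tilde b=a$. By \eqref{F3}, $\tilde x=a-\tilde a=O_P(1/\epsilon)$.

\emph{Step 4: removing the shift.} Now $|\tilde x|T=o_P(1)$. So $H\succ0$ whp, and $H^{-1}-R=\tilde xR^2(I-\tilde xR)^{-1}$ has trace norm $O_P\{1/(N\epsilon^2)\}=o_P(T)$. The five sums in the lemma equal, in order,
\begin{gather*}
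\tr(G^TH^{-1}G),\qquad\|G^TH^{-1}G\|_F^2,\qquad a\,\tr(DH^{-1}),\\
\tr(G^TH^{-1}DH^{-1}G),\qquad a^2\,\tr(DH^{-1}DH^{-1}).
\end{gather*}
Replacing $H^{-1}$ by $R$ and using \eqref{F1}--\eqref{F4} with $B=B_a$ proves \eqref{La}--\eqref{Ld}. Finally, positivity of $H$ at $\zeta+c_0\epsilon$ gives $\mu_1>\psi(\zeta+c_0\epsilon)\ge z+cN\epsilon^2$ whp.
\end{proof}

\section*{The material block}

For $l<\mu_1$, the Schur complement of $W_0-l$ in $W-l$ is
\[
K(l)=\Omega^{1/2}K_0(l)\Omega^{1/2}-l,\qquad
K_0(l)=G_1G_1^T-\sum_j\frac{\mu_j}{\mu_j-l}\,g_jg_j^T .
\]
Here $g_j$ is $G_1$ applied to the $j$th right singular vector of $\Omega_0^{1/2}G$, and terms with $\mu_j=0$ vanish. Given $G$, the $g_j$ are independent $N(0,I_u)$. The number of eigenvalues of $W$ below $l$ equals the number of negative eigenvalues of $K(l)$. If $l$ is not an eigenvalue, then $\Gamma^T(W-l)^{-1}\Gamma=K(l)^{-1}$. Put
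\[
x_k=\Gamma^T\hat v_k,\qquad
\hat a(l)=N-\sum_j\frac{\mu_j}{\mu_j-l},\qquad
\chi(l,l')=\sum_j\frac{\mu_j}{(\mu_j-l)(\mu_j-l')} .
\]

\begin{lemma}\label{schur}
Let $\zeta$ be $\epsilon$-regular and $z=\psi(\zeta)$.
\begin{enumerate}
\item[(a)] $K_0(l)=\hat a(l)I+o_P(N\epsilon)$ uniformly in $l\le z$, and $K(z)=a(\zeta)(\Omega-\zeta)+o_P(N\epsilon)$.
\item[(b)] If $\zeta>0$, then $1+\zeta\chi(z,z)=\{1+o_P(1)\}\,a(\zeta)/\psi'(\zeta)$.
\item[(c)] The vectors $x_k/|x_k|$ with $l_k<z$ are orthonormal up to $o_P(1)$. They satisfy $|x_k|^{-2}\le\{1+o_P(1)\}\{1+\omega\chi(l_k,l_k)\}$, with equality if $\Omega=\omega I$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $l\le z$, the ratios $(\mu_j-z)/(\mu_j-l)$ lie in $[0,1]$ and are monotone in $j$. Summation by parts, Kolmogorov's inequality and \eqref{La} give
\begin{align*}
\sup_{l\le z}\Big\|\sum_j\frac{\mu_j}{\mu_j-l}(g_jg_j^T-I)\Big\|
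&\le2\max_k\Big\|\sum_{j\le k}\frac{\mu_j}{\mu_j-z}(g_jg_j^T-I)\Big\|\\
&=O_P(\sqrt{N/\epsilon}).
\end{align*}
Also $G_1G_1^T=NI+O_P(\sqrt N)$ and $\hat a(z)=a(\zeta)+O_P(\epsilon^{-2})$. All these errors are $o_P(N\epsilon)$.

(b) Put $\epsilon_1=\psi'(\zeta)/N$. Then $\zeta$ is also $\epsilon_1$-regular. Apply \eqref{Lc} with $\epsilon_1$, and use $\psi'+\zeta S'=a$.

(c) We may assume $\zeta>0$. For $0\le l,l'\le z$, the summands $w_j$ of $\chi(l,l')$ decrease in $j$. The ratio $w_1/(1+\sum_jw_j)$ is largest at $l=l'=z$. There $w_1\le C/(N\epsilon_1^4)$ whp by Lemma \ref{law}, and $1+\sum_jw_j\ge c/\epsilon_1$ whp by (b). So the ratio is uniformly $o_P(1)$.

For every $\nu>0$, the strong law gives $\sup_k\{\|\sum_{j\le k}(g_jg_j^T-I)\|-\nu k\}=O_P(1)$. Summation by parts then bounds $\|\sum_jw_j(g_jg_j^T-I)\|$ by $\nu\sum_jw_j+O_P(1)w_1$. Hence, uniformly,
\[
\sum_jw_jg_jg_j^T=\chi(l,l')I+o_P\{1+\chi(l,l')\}.
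\]

Take $l_i\le l_k<z$. Put $y_k=\Omega^{1/2}x_k$, $\chi_{ik}=\chi(l_i,l_k)$ and $\zeta_k=l_k/\hat a(l_k)$, so that $\zeta_i\le\zeta_k\le1$ whp. The immaterial block of $\hat v_k$ is $-(W_0-l_k)^{-1}\Omega_0^{1/2}GG_1^Ty_k$. Orthonormality of the $\hat v_k$, and the equation $K(l_k)x_k=0$ together with (a), give respectively
\begin{align*}
1_{\{i=k\}}&=x_i^Tx_k+\chi_{ik}\,y_i^Ty_k+o_P(1)(1+\chi_{ik})|y_i||y_k|,\\
\zeta_k\,x_i^Tx_k&=y_i^Ty_k+o_P(1)|y_i||y_k| .
\end{align*}
For $i=k$, the first equation proves the claim about $|x_k|$, and the second gives $|y_k|^2=\{1+o_P(1)\}\zeta_k|x_k|^2$. For $i\ne k$ they combine to
\[
(1+\chi_{ik}\zeta_k)|x_i^Tx_k|\le o_P(1)(1+\chi_{ik})\zeta_k|x_i||x_k|,
\]
which proves approximate orthogonality.
\end{proof}

\begin{lemma}\label{overlap}
Suppose that $\omega$ is $\epsilon$-regular. Every squared singular value of $\hG^T\Gamma$ is at least $\{1+o_P(1)\}\psi'(\omega)/a(\omega)$, with equality if $\Omega=\omega I$. Also $\sum_{j>u}(l_j-l_u)^{-2}=O_P\{1/(N\epsilon)\}$.
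\end{lemma}

\begin{proof}
For small fixed $\nu>0$, let $\zeta_\pm=\omega\pm\nu\epsilon$ and $z_\pm=\psi(\zeta_\pm)$. By Lemma \ref{schur}(a), $K(z_+)\prec0$ whp, so $l_u<z_+$. By parts (b) and (c), for $k\le u$,
\[
|x_k|^{-2}\le\{1+o_P(1)\}\frac{a(\zeta_+)}{\psi'(\zeta_+)}=\{1+O(\nu)+o_P(1)\}\frac{a(\omega)}{\psi'(\omega)} .
\]
If $\Omega=\omega I$, then $K(z_-)\succ0$ whp, so $l_1>z_-$, and the reverse bound follows in the same way. The $x_k$ are the columns of $\Gamma^T\hG$ and are approximately orthogonal. Letting $\nu\downarrow0$ proves the first claim. The second follows from $l_{j+u}-l_u\ge\mu_j-z_+$ and \eqref{Ld}.
\end{proof}

\section*{The least favorable spectrum}

The next inequality explains the choice \eqref{df}. Equality holds when $\Omega_0=I$.

\begin{lemma}\label{worst}
If $\zeta<\omega$ and $S(\zeta)=\theta N$, then
\[
(\omega-\zeta)^2\Big\{\sum_j\frac1{(\lambda_j-\zeta)^2}+\frac{S'(\zeta)^2}{\psi'(\zeta)}\Big\}
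\le\sum_j\frac{\omega-\zeta}{\lambda_j-\zeta}\le\Delta .
\]
\end{lemma}

\begin{proof}
Put $p_j=(1-\zeta)/(\lambda_j-\zeta)\in(0,1]$, $P_1=\sum_jp_j$ and $P_2=\sum_jp_j^2$, so that $P_2\le P_1\le m$. Let $y=\zeta/(1-\zeta)>-1$ and
\[
g=\frac{\omega-\zeta}{1-\zeta}=1-\theta(1+y)=\omega-\theta y>0 .
\]
Since $s_j=1+yp_j$, the hypothesis says that $yP_1=\theta N-m$. The middle expression of the lemma is therefore
\[
h=gP_1=\omega P_1-\theta(\theta N-m)\le\Delta .
\]
The left expression equals
\[
g^2\Big\{P_2+\frac{(P_1+yP_2)^2}{\omega N-y(P_1+yP_2)}\Big\}.
\]
The denominator is nonincreasing in $P_2$, and at $P_2=P_1$ it equals $(\Delta+yh)/\theta\ge h(1+y)/\theta>0$. The derivative of the braces with respect to $P_2$ is a square. Replacing $P_2$ by $P_1$ thus gives the upper bound
\[
gh+\frac{\theta h^2(1+y)^2}{\Delta+yh}\le h\{g+\theta(1+y)\}=h .\qedhere
\]
\end{proof}

\section*{Proof of Proposition 1}

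From now on $\epsilon=|\Delta|/r$, so that $r\epsilon^3=L$, and ``regular'' means $\epsilon$-regular. Write $\gamma=\Gamma v$. For $0\le\zeta\le\omega$ we have $1\le s_j(\zeta)\le1/\theta$.

\medskip\noindent\emph{Part (a).} Here $\psi'(\omega)\ge|\Delta|/\theta^2$ and $a(\omega)\ge\omega N$, so $\omega$ is regular. The ratio
\[
\frac{\psi'(\omega)}{a(\omega)}=1-\frac{\sum_js_j(s_j-1)}{N-\sum_js_j}
\]
is smallest when every $s_j=1/\theta$, where it equals $c_\star$. Apply Lemma \ref{overlap}.

\medskip\noindent\emph{Part (b).} We distinguish three cases.

\emph{Case 1: $\psi'(\omega)\ge\Delta/2$.} Then $a(\omega)\ge\max(\Delta/2,\ \omega N-\Delta/\theta)\ge cN$, so $\omega$ is regular. By Lemma \ref{overlap}, whp,
\[
\gamma^TF\gamma\ge L^{-1/4}|\hG^T\gamma|^2\ge cL^{-1/4}\epsilon=cL^{1/4}\Delta^{-1/2},
\]
which is more than required.

Assume now that $\psi'(\omega)<\Delta/2$. Summing $(s_j-1)(1/\theta-s_j)\ge0$ gives
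\begin{equation}\label{stab}
\psi'(x)\ge\Delta/\theta-(1+1/\theta)\{S(x)-\theta N\},\qquad 0\le x\le\omega,
\end{equation}
while $\psi'(x)\ge a(x)$ for $x<0$. In particular, $S(\omega)\ge\theta N+\Delta/4$. Let $\tau=\Delta L^{-1/2}$, so that $\epsilon^{-2}\ll\tau\ll\Delta$. Define $\zeta_-<\zeta<\zeta_+<\omega$ by
\[
S(\zeta)=\theta N,\qquad S(\zeta_\pm)=\theta N\pm\tau .
\]
The bounds just given show that all three points are regular. Let $z,z_\pm$ be their images under $\psi$. At $x=z_\pm$, interlacing and Lemma \ref{law} give
\[
\Big|\sum_{j>u}\frac{l_j}{l_j-x}-\sum_j\frac{\mu_j}{\mu_j-x}\Big|\le\frac{u|x|}{\mu_1-x}=O_P(\epsilon^{-2}).
\]
With \eqref{La}, this shows that $z_-<\hat z<z_+$ whp. We also use that, by the definition of $t$,
\begin{equation}\label{tlow}
t^{-2}\le\sum_{j>u}(l_j-\hat z)^{-2}.
\end{equation}

\emph{Case 2: $\zeta_+\to-\infty$.} Then $\hat z/N\to-\infty$ in probability. The numbers $t_j=|\hat z|/(l_j+|\hat z|)$ lie in $[0,1]$, and \eqref{df} gives $\sum_{j>u}t_j^2\le\sum_{j>u}t_j=m-\theta N\le\Delta$. By \eqref{tlow} and $\Delta^{-1/2}\le L^{-1/4}$, we get $f_j\ge t_j\Delta^{-1/2}$ for every $j$. Since $\gamma^TW\gamma=O_P(N)$, Jensen's inequality yields
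\[
\gamma^TF\gamma\ge\Delta^{-1/2}\frac{|\hat z|}{|\hat z|+\gamma^TW\gamma}=\{1-o_P(1)\}\Delta^{-1/2}.
\]

\emph{Case 3: $\zeta_+$ is bounded.} First, $\sum_j\lambda_j^{-1}\ge cr$. Otherwise, along a subsequence, both $S(\zeta_+)$ and $\sum_js_j(\omega)^2$ equal $m+o(r)$. Then $m=\theta N+o(r)$, $\psi'(\omega)=\omega N+o(r)$ and $\Delta=\theta\omega N+o(r)$, which contradicts $\psi'(\omega)<\Delta/2$. So $S'\asymp r$ on bounded subsets of $(-\infty,\omega]$, and $\zeta_+-\zeta_-=O(\tau/r)=o(\epsilon)$.

The second inequality of Lemma \ref{worst} now gives $\omega-\zeta\le C\epsilon$. Also $\omega-\zeta\ge c\epsilon$. This is clear if $\zeta<0$, and otherwise follows from $\psi'(\zeta)-\psi'(\omega)\ge\Delta/2$, which holds by \eqref{stab}. Hence
\[
k_0:=a(\zeta)(\omega-\zeta)\asymp N\epsilon .
\]
Moreover $\psi'\le CN\epsilon$ on $[\zeta_-,\zeta_+]$, so $|\hat z-z|=o_P(N\epsilon^2)=o_P(\mu_1-z)$. By \eqref{tlow}, interlacing, \eqref{Ld} and Lemma \ref{worst}, we obtain $k_0^2t^{-2}\le\{1+o_P(1)\}\Delta$. Consequently,
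\[
F\succeq\{1-o_P(1)\}\frac{k_0}{\sqrt\Delta}\,f(W),\qquad f(x)=\frac1{\max(x-z,\eta)},
\]
where $\eta=k_0L^{1/4}\Delta^{-1/2}\asymp L^{-1/4}N\epsilon^2$. It remains to prove that
\begin{equation}\label{goal}
k_0\,\gamma^Tf(W)\gamma\ge1-o_P(1).
\end{equation}

Fix a small $\nu>0$. Choose $\zeta'\in[\zeta-2(u+1)\nu\epsilon,\zeta]$ at distance at least $\nu\epsilon$ from all eigenvalues of $\Omega$, and put $z'=\psi(\zeta')\le z$. Let $\Pi$ project on the eigenvectors of $\Omega$ with eigenvalues below $\zeta'$, and let $u'$ be its rank. Apply Lemma \ref{schur}(a) at $\zeta'$ and at $\zeta'+\nu\epsilon/2$. Whp, $W$ has exactly $u'$ eigenvalues below $z'$ and none in $[z',z'+\eta]$. Thus $f(x)\ge1/(x-z')$ on the spectrum of $W$, and
\[
\gamma^Tf(W)\gamma\ge v^TK(z')^{-1}v
\ge\frac{1-|\Pi v|^2}{a(\zeta')(\omega-\zeta')}-\frac{|\Pi v|^2}{a(\zeta')\nu\epsilon}-o_P(1/k_0).
\]
If $|\Pi v|\to0$, the right side is $\{1-O(\nu)-o_P(1)\}/k_0$.

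Suppose instead that $|\Pi v|\ge c$. For $k\le u'$, Lemma \ref{schur}(a) and $K(l_k)x_k=0$ give $|(\Omega-\zeta_k)x_k|=o_P(\epsilon)|x_k|$, where $\zeta_k=l_k/\hat a(l_k)\le\zeta'+o_P(\epsilon)$. Hence $|(I-\Pi)x_k|=o_P(|x_k|)$. By Lemma \ref{schur}(c), the $u'$ vectors $x_k/|x_k|$ are within $o_P(1)$ of an orthonormal basis of the range of $\Pi$. By the same lemma and \eqref{Lc}, $|x_k|^2\ge c\epsilon$ whp. Therefore, whp,
\[
\gamma^Tf(W)\gamma\ge\eta^{-1}\sum_{k\le u'}(x_k^Tv)^2\ge c\epsilon/\eta\asymp L^{1/4}/k_0 .
\]
Letting $\nu\downarrow0$ proves \eqref{goal}.\qed

\section*{Proof of Theorem 1}

\noindent\emph{Step 1: level and power of the tests.} Condition on $W$. The $\xi_i$ are independent $N(\vartheta,\Xi_i)$, where $\vartheta=\beta/(\sqrt2\sigma)$ and $\iota^2I\preceq\Xi_i\preceq(1+\iota^2)I$. Under $H_1$, $n'|\vartheta|^2\ge\rho^2$.

For the ridge test, $\|F\|\le L^{-1/4}$ and $1\le\|F\|_F^2\le1+o(1)$ for every $W$. Put $d=n'\vartheta^TF\vartheta$. Let $U_0$ and $\hat s_0$ be the statistics computed from the $\xi_i-\vartheta$. Then $U_0$ is a centered quadratic form in standard normal variables, with variance
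\[
s^2=\frac2{n'^2}\sum_{i\ne j}\tr(F\Xi_iF\Xi_j)\in[\iota^4,\,2+o(1)].
\]
Its matrix has operator norm at most $2L^{-1/4}=o(s)$, so $U_0/s$ is asymptotically standard normal. The $U$-statistic $\hat s_0^2$ has mean $s^2$ and variance $O(1/n)$, so $\hat s_0/s\to1$ in probability. Second moments give
\[
U-U_0=(1-1/n')d+O_P(L^{-1/8}\sqrt d),\qquad
\hat s-\hat s_0=O_P(d/n+\sqrt{d/n}).
\]
Both error terms are $o_P(d+s)$. The rejection probability is therefore $\Phi(d/s-z_\alpha)+o(1)$. This is $\alpha+o(1)$ under $H_0$. Under $H_1$, Proposition \ref{signal}(b) gives the power in (i).

For the projection test, let $\bar\Xi$ be the average of the $\hG^T\Xi_i\hG$. The sample covariance equals $\bar\Xi+O_P(n^{-1/2})$, and $\bar\Xi\succeq\iota^2I$. So Hotelling's statistic is $1+o_P(1)$ times a $\chi^2_u$ variable. Its noncentrality is zero under $H_0$ and is always at least $n'|\hG^T\vartheta|^2/(1+\iota^2)$. Proposition \ref{signal}(a) gives the power in (ii).

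Multiplying either test by a factor $1-o(1)$ makes its level at most $\alpha$. This proves the lower bounds on $\cP$.

\medskip\noindent\emph{Step 2: a reduced experiment.} For the upper bounds, take $\beta_0=-\beta/2$, $\Sigma_b=\tilde\sigma^2I$ and $\Sigma_\varepsilon=\tilde t\,\Sigma$ with $\Sigma\preceq I$. For each fixed design, let $\tilde t\downarrow0$ and $\tilde\sigma\uparrow\sigma$ so that Condition 2 holds. After the residuals are rescaled, the data converge in total variation, uniformly in $\Sigma$, to an experiment with independent sufficient statistics
\[
W\sim\mathrm{Wishart}_r(N,\Sigma),\qquad
Y_*=\frac1{\sigma\sqrt n}\sum_i(2X_i-1)\bar Y_i .
\]
Here $Y_*\sim N(0,I)$ under $H_0$, and $Y_*\sim N(\rho\gamma,I)$ when $\beta=\delta\sigma\gamma$. It suffices to bound the average power in this experiment, with the same prior on $\Sigma$ under both hypotheses. We take $\Omega=\omega I$ and $\Omega_0=I$, so that $\Sigma^{-1}=I+\phi\,\Gamma\Gamma^T$ with $\phi=\theta/\omega$.

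\medskip\noindent\emph{Step 3: the upper bound in (i).} We may assume that $\rho^2/\sqrt{2\Delta}\to h<\infty$. Fix $u-1$ columns of $\Gamma$, and let the last column $\gamma$ be uniform on the unit sphere of their orthogonal complement. The fixed directions are ancillary, so we drop them and take $u=1$, with $m$ unchanged.

Let $\zeta=1-m/(\theta N)$ and $z=\psi(\zeta)$. Then
\[
a(\zeta)=\omega N,\qquad \psi'(\zeta)=N\Delta/m,\qquad \omega-\zeta=\Delta/(\theta N),
\]
so $\zeta$ is regular. Lemma \ref{schur}(a) at $\zeta+c_0\epsilon$, for small $c_0$, gives $l_1-z\ge cN\epsilon^2$ whp. Put $M=\phi^{-1}(W-z)^{-1}$. Interlacing, \eqref{Lb} and \eqref{Ld} give
\begin{equation}\label{Mfacts}
\|M\|=o_P(\Delta^{-1/2}),\qquad \tr M=1+o_P(\Delta^{-1/2}),\qquad \tr M^2=\frac{1+o_P(1)}{\Delta}.
\end{equation}

Given $W$, the density of $\gamma$ on the sphere is proportional to $\exp(-\gamma^TM^{-1}\gamma/2)$. We use its representation as a conditioned normal law (Kume and Wood, 2005). Related calculations appear for spherical spin glasses in a weak field (Baik et al., 2021). Let $p_w$ be the density of $|w+M^{1/2}e|^2$, where $e$ is standard normal. Completing the square shows that the likelihood ratio is
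\[
\Lambda=\exp\Big\{\frac{\rho^2}2(Y_*^TMY_*-1)\Big\}\frac{p_w(1)}{p_0(1)},\qquad w=\rho MY_* .
\]

Under $H_0$, \eqref{Mfacts} implies $\sqrt\Delta\,|w|^2\to\sqrt2h$ and $\Delta\,w^TMw\to0$ in probability. Given $(W,Y_*)$, the variable $\sqrt\Delta\,(|w+M^{1/2}e|^2-1)$ is therefore asymptotically $N(\sqrt2h,2)$. With $w$ replaced by $0$, it is asymptotically $N(0,2)$.

Both characteristic functions are bounded in modulus by $\prod_j(1+4x^2\Delta m_j^2)^{-1/4}$, where the $m_j$ are the eigenvalues of $M$. Whp the numbers $\Delta m_j^2$ can be split into four groups, each with sum at least $1/8$. The product is then at most $(1+x^2/2)^{-1}$. By Fourier inversion and dominated convergence, the densities converge, so $p_w(1)/p_0(1)\to e^{-h^2/2}$ in probability. Hence, under $H_0$,
\begin{equation}\label{lan}
\log\Lambda=\frac{\rho^2}2(Y_*^TMY_*-\tr M)-\frac{h^2}2+o_P(1)\ \xrightarrow{d}\ N(-h^2/2,\,h^2).
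\end{equation}
The Neyman--Pearson lemma and Le Cam's third lemma bound the power by $\Phi(h-z_\alpha)+o(1)$.

\medskip\noindent\emph{Step 4: the upper bound in (ii).} We may assume that $c_\star\rho^2$ is bounded, so that $\rho^2=O(1/\epsilon)$. Let $\Gamma$ be uniform among semi-orthogonal matrices, and let $\gamma=\Gamma v$, where $v$ is an independent uniform unit vector. Given $W$, the density of $\Gamma$ is proportional to $\exp(-\phi\sum_jl_j|x_j|^2/2)$. We claim that
\begin{equation}\label{fourth}
\E(|x_j|^4\mid W)\le C(l_j-l_u)^{-2},\qquad j>u .
\end{equation}

To see this, condition also on every $x_k$ with $k\notin\{1,\ldots,u,j\}$. This fixes $A=\sum_{k\le u}x_kx_k^T+x_jx_j^T$. Under the uniform law, $x=x_j$ has density proportional to $(1-x^TA^{-1}x)^{-1/2}$ on $x^TA^{-1}x<1$. Given $x$, we have $(x_1,\ldots,x_u)=(A-xx^T)^{1/2}(o_1,\ldots,o_u)$ for a uniform orthonormal basis $(o_k)$. The posterior multiplies the density of $x$ by a constant times
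\[
e^{-\phi(l_j-l_u)|x|^2/2}\ \E_o\exp\Big\{\frac\phi2\sum_{k\le u}(l_u-l_k)\,o_k^T(A-xx^T)o_k\Big\}.
\]
The last factor is nonincreasing along rays. On each ray, $\{\phi(l_j-l_u)\}^{1/2}|x|$ is thus stochastically smaller than a variable with density proportional to
\[
y^{u-1}(1-y^2/y_0^2)^{-1/2}e^{-y^2/2},\qquad 0<y<y_0,
\]
for some $y_0$. Its fourth moment is bounded uniformly in $y_0$. This is trivial for $y_0\le1$. For $y_0>1$, the normalizing constant is bounded below, and splitting the integral at $y_0/2$ bounds the numerator. This proves \eqref{fourth}.

Put $\gamma_j=\hat v_j^T\gamma=x_j^Tv$. By \eqref{fourth} and Lemma \ref{overlap},
\[
\rho^4\sum_{j>u}\gamma_j^4=O_P\{1/(N\epsilon^3)\}=o_P(1).
\]
Condition on $W$, $v$, $x_1,\ldots,x_u$, and the remaining $x_j$ up to sign. Those signs are independent and uniform. The $\chi^2$ divergence of the law of $(\hat v_j^TY_*)_{j>u}$ from the standard normal law is then
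\[
\prod_{j>u}\cosh(\rho^2\gamma_j^2)-1\le\exp\Big(\frac{\rho^4}2\sum_{j>u}\gamma_j^4\Big)-1=o_P(1).
\]
At a cost of $o(1)$ in total variation, we may thus replace these coordinates by pure noise.

By Lemma \ref{overlap}, $\hG^T\Gamma=\sqrt{c_\star}\{O+o_P(1)\}$, where $O$ is an orthogonal matrix determined by $(W,\Gamma)$. At a further cost of $o(1)$, we may replace the mean of $\hG^TY_*$ by $\sqrt{c_\star}\,\rho\,Ov$. The vector $Ov$ is uniform and independent of $W$. In the resulting problem the most powerful test rejects for large $|\hG^TY_*|$, and its power is $\cG_u(c_\star\rho^2)$.

\medskip\noindent\emph{Step 5: the remaining cases.} A test may discard residual vectors, and an upper bound on power remains valid if extra ones are supplied. So Step 1 applies with any $N'\le N$, and Steps 2--4 apply with any $N'\ge N$.

If $N/r\to0$, use Step 1 with $F=r^{-1/2}I$, use Step 3 with $N'=\lceil\nu r\rceil$, and let $\nu\downarrow0$. If $N/r\to\infty$, use Step 1 with $N'=\lceil r/\nu\rceil$ and let $\nu\downarrow0$. The matching upper bound $\cG_u(\rho^2)$ follows by revealing $\Gamma$. This completes (i) and (ii).

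For (iii), put $w=\rho^2/r^{1/3}$. If $w\to\infty$, discard residual vectors until $\Delta\sim\min(w,r^{1/6})\,r^{2/3}$. Then $\rho^2/\sqrt\Delta\to\infty$, and Step 1 gives $\cP\to1$. If $w\to0$, supply residual vectors until $-\Delta\sim\min(w^{-1/2},r^{1/6})\,r^{2/3}$. Then $c_\star\rho^2=O(w^{1/2})$, and Step 4 gives $\cP\le\alpha+o(1)$. The constant test shows that $\cP\ge\alpha$.\qed

\section*{Proof of Proposition 2}

Use the experiment and prior of Steps 2 and 3 above, extending $M$ by zero on the fixed directions. Obtain $Y_*'$ from $Y_*$ by replacing its component in $\spann(\widetilde\Gamma)$ with independent standard normal noise. Under $H_0$, $Y_*'$ is standard normal and independent of everything that the test $\varphi$ uses. Hence $\E_0\{\varphi\Lambda(W,Y_*')\}=\E_0\varphi$.

Given the residuals, $\rho^2(Y_*^TMY_*-Y_*'^TMY_*')$ has second moment $O(\rho^4\|M\|^2)$, which is $o_P(1)$ by \eqref{Mfacts}. By \eqref{lan}, $\Lambda(W,Y_*)-\Lambda(W,Y_*')\to0$ in probability. Both terms are uniformly integrable, since they are nonnegative with mean one and their limit has mean one. The average power $\E_0\{\varphi\Lambda(W,Y_*)\}$ is therefore at most $\alpha+o(1)$.\qed

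\section*{Proof of the Corollary}

The power $\cP$ is nondecreasing in $n$, and
\[
\Delta=m(1-n/n_c),\qquad c_\star=\frac{n-n_c}{n-\theta n_c}.
\]
Equating the formulas in parts (i) and (ii) of Theorem \ref{main} to $\pi$ gives the two stated equations, up to the factor $m/r\to1$. Let $n^\dagger$ be the stated root, which tends to infinity. Pass to a subsequence along which $n^\dagger/n_c$ has a limit in $[0,\infty]$.

If the limit is not $1$, then for small fixed $\nu>0$ the same part of the theorem applies at both $n\sim(1-\nu)n^\dagger$ and $n\sim(1+\nu)n^\dagger$. The power is eventually below $\pi$ at the first and above $\pi$ at the second.

If the limit is $1$ in case (a), the argument at $(1-\nu)n^\dagger$ is unchanged. At $(1+\nu)n^\dagger$, part (ii) gives $\cP\to1$, because $n_c/n_1\to\infty$. If the limit is $1$ in case (b), the argument at $(1+\nu)n^\dagger$ is unchanged. At $(1-\nu)n^\dagger$, part (i) gives $\cP\to\alpha$, because $n_c/n_0\to0$. In every case $n^*/n^\dagger\to1$.\qed

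\end{document}
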